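# The Cost of a Deep Barrier Update in Primal-Dual Interior-Point Algorithms with Subquadratic Kernel Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how the work of a kernel-based interior-point algorithm for linear optimization depends on the factor $R$ by which one update divides the barrier parameter. For the kernel functions with derivative $t^p-t^{-q}$, $0\le p\le 1$, $q\ge1$, the known bound on the number of inner iterations grows at least like $R^{1/2}$. For $p<1$, $q=\log R$ and a start on the central path, we lower the exponent to $(1-p)/(4-2p)$. This exponent is optimal among stepsizes with bounded overshoot: stepsizes, however long, that never lift a complementarity product from below its target to more than a fixed multiple of it. For starts in a fixed small neighborhood of the central path, the optimal exponent in the same setting is $1/2$. For $p=1$ both exponents are zero. Factors polynomial in the dimension and in $\log R$ are ignored in these statements. The difference arises because, under subquadratic growth, one product can outlast all the others, and the iterates then follow a shadow-vertex simplex path.

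**Keywords** Linear optimization · Interior-point methods · Kernel functions · Lower bounds · Shadow-vertex path

## 1 Introduction

Let $A$ be a matrix of full row rank with $n$ columns. We deal with the pair of linear optimization problems

$$\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(D)}\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

and assume the interior-point condition (IPC), namely that some feasible pair has $x>0$ and $s>0$. Every positive vector is then the componentwise product $xs$ of exactly one strictly feasible pair, and the feasible pairs with bounded duality gap form a bounded set [2]. The pairs with $xs=\mu e$, where $e$ is the all-one vector and $\mu>0$, make up the central path.

Bai, Lesaja, Roos, Wang and El Ghami [1] introduced the kernel functions

$$\psi(t)=\frac{t^{p+1}-1}{p+1}+\frac{t^{1-q}-1}{q-1},\qquad 0\le p\le1,\quad q\ge1,$$

where the second term means $-\log t$ if $q=1$. Their growth ranges from linear to quadratic. Put $v=\sqrt{xs/\mu}$, $\Psi(v)=\sum_i\psi(v_i)$ and $\delta=\frac12\|\nabla\Psi(v)\|$. The search direction solves

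$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v). \tag{1}$$

The algorithm of [1] starts at $x=s=e$, $\mu=1$, and repeats the outer iteration of Fig. 1 until $n\mu\le\epsilon$. Its parameters are $\theta\in(0,1)$ and $\tau\ge1$.

> Step 1. Replace $\mu$ by $\mu/R$, where $R:=1/(1-\theta)$.
>
> Step 2 (inner loop). While $\Psi(v)>\tau$, solve (1), choose $\alpha>0$ preserving strict feasibility, and add $\alpha(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$.

**Fig. 1** One outer iteration

We allow $\alpha>1$, because for $p<1$ a unit step hardly changes a large product. With the default stepsize of [1] and $\tau=O(n)$, the inner loop takes

$$O\Big(q\,n^{\frac{p+q}{q(p+1)}}R^{\frac{p+q}{2q}}\Big) \tag{2}$$

iterations [1, Lemma 4.1]. Powers of $R$ also occur in the analyses of self-regular [3] and eligible [4] kernel functions, where $R$ is treated as a constant. They look wasteful, since $\log_2R$ updates by the factor 2 reach the same value of $\mu$. Can better stepsizes remove the power of $R$? If so, one update with $R=n/\epsilon$ would give a polynomial algorithm, and the outer loop would be unnecessary.

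The answer depends on the growth term. For $R\ge2$ and $0\le\eta\le1$, an *$(R,\eta)$-start* is a strictly feasible pair with

$$R\mu e\le xs\le(1+\eta)R\mu e,$$

where $\mu$ is the updated parameter. The first outer iteration has $\eta=0$. For $M\ge1$, a step has *overshoot at most $M$* if every product $x_is_i$ that is below $\mu$ before the step stays at most $M\mu$ along the step. Examples are the default step ($M=2$), every step that multiplies no variable by more than $\sqrt M$, and every step from a point with $xs\ge\mu e$. No decrease of $\Psi$ is required. For $p<1$ define

$$T:=\max\Big\{R^{\frac{1-p}{4-2p}},\ \eta^{\frac1{1-p}}\sqrt R\Big\}. \tag{3}$$

We prove the following for $(R,\eta)$-starts.

- If $p<1$, explicit stepsizes finish the inner loop in $O(qnT^{1+p/q})$ iterations. This is $O(qnT)$ when $p=0$ or $q\ge\log R$.
- If $p<1$, $R$ is large and $\tau\le n^2$, there is a problem with $n$ polylogarithmic in $R$ on which all stepsizes with overshoot at most $M$ need $T/(n^2\sqrt M)$ iterations, for every $q$.
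- If $p=1$, then $O(n\log^2R+qn)$ iterations suffice.

Far from the target, (1) is nearly an affine scaling direction. For $p=1$ it is that of Monteiro, Adler and Resende [5], and the third statement is an adaptation of their argument. The polynomial methods of Jansen, Roos and Terlaky [6] correspond to $p>1$. To our knowledge, the dependence on $R$ has not been determined for $p<1$. The lower bound of Todd and Ye [7] for long-step methods concerns the dependence on $n$.

Simplex-like behavior of interior-point methods is known for starts near the boundary [8], for exponentially many redundant constraints [9], and for data of exponential length [10]. Shadow-vertex paths also describe the max central path of [11]. In Theorem 3.1 they arise as limits of the iterates themselves. Our hard problem uses a Klee–Minty polytope; such polytopes are known to have large shadows [12]. It also uses the sawtooth approximation of a parabola [13, 14].

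Section 2 collects the properties of a single step. Section 3 describes the path of the iterates and analyzes the hard problem. The iteration bounds are proved in Sect. 4, and Sect. 5 lists what remains open.

Products and quotients of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. Applied to a vector, $O(\cdot)$ bounds its norm. Except in Sect. 3.1, implied constants and the meaning of "$R$ large" depend only on $p$.

## 2 Properties of the Kernel Function and of a Step

It is convenient to work with $w=xs/\mu=v^2$. Put

$$a=\frac{1+p}2,\qquad \nu=1-a,\qquad \ell=\frac{q-1}2,\qquad \phi(w)=\sqrt w\,\psi'(\sqrt w)=w^a-w^{-\ell}.$$

The function $\phi$ is increasing and concave, and $\phi(1)=0$. For $p<1$, definition (3) gives

$$1\le T\le\sqrt R,\qquad T^{2\nu}=R^\nu\max\{\eta,1/T\}. \tag{4}$$

**Lemma 2.1** *Let $p<1$ and $w\ge\bar w:=16/\nu^2$. Then $\ell(\ell+1)w^{-\ell}\le1$ and*

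$$\tfrac12w^a\le\phi(w)\le w^a,\qquad w\phi'(w)\le(1-\tfrac\nu2)\phi(w),\qquad w^2|\phi''(w)|\le\phi(w).$$

*In particular, $\phi(w)/w$ decreases on $[\bar w,\infty)$.*

*Proof* We have $(\ell+1)^2\le\exp(2\ell)\le w^\ell$. Hence $\phi(w)\ge w^a-1$, $w\phi'(w)\le aw^a+1$ and $w^2|\phi''(w)|\le w^a/4+1$. Now use $w^a\ge4/\nu\ge8$. □

For a step of size $\alpha$, write $\xi=\alpha\Delta x/x$, $\sigma=\alpha\Delta s/s$ and $\beta_i=\alpha\phi(w_i)/w_i$. A superscript $+$ marks values after the step. System (1) yields

$$\xi_i+\sigma_i=-\beta_i,\qquad w_i^+=w_i(1-\beta_i+\xi_i\sigma_i), \tag{5}$$

$$\sum_iw_i\xi_i\sigma_i=0,\qquad \sum_iw_i(\xi_i^2+\sigma_i^2)=\sum_iw_i\beta_i^2=4\alpha^2\delta^2. \tag{6}$$

**Lemma 2.2** *Every step satisfies $w_i^+\le w_i(1-\beta_i/2)^2$. If $w_i\ge1$, then*

$$w_i\xi_i\sigma_i\le\tfrac12w_i\beta_i\le w_i-w_i^+.$$

*If the overshoot is at most $M$, the $i$th component of $w$ stays at most $\max\{w_i,M\}$ along the step, and $w_i\xi_i\sigma_i\le M$ whenever $w_i<1$.*

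*Proof* The first claim follows from $\xi_i\sigma_i\le\beta_i^2/4$. If $w_i\ge1$, then $0\le\beta_i<2$, because $\xi_i,\sigma_i>-1$. This gives the second claim, also for all shorter steps. If $w_i<1$, then $\beta_i<0$, so $w_i\xi_i\sigma_i\le w_i^+\le M$. □

The default stepsize is $\tilde\alpha=(p+q)^{-1}(1+4\delta)^{-(q+1)/q}$. It satisfies $\tilde\alpha\le1$ and $\tilde\alpha\delta\le1/4$. By Lemma 2.2, a component $v_i<1$ stays below $1+\tilde\alpha\delta$ along this step, so the overshoot is at most 2.

**Lemma 2.3** ([1], Lemmas 2.7, 3.6, A.3 and Theorems 3.2, 3.3) *A default step preserves strict feasibility and lowers $\Psi$ by at least $\tilde\alpha\delta^2$. From the value $\Psi_0$, default steps finish the inner loop in $O\big(q\Psi_0^{(p+q)/(q(p+1))}\big)$ iterations. Moreover, $\Psi(v)\le\tau$ implies $v_i\le2+2\tau$ for all $i$.*

## 3 Analysis of the Inner Loop

Throughout this section $p<1$.

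### 3.1 The Path Followed by Default Steps

To first order, a step lowers every large $w_i^\nu$ by the same amount $\nu\alpha$. Differences of these powers are therefore preserved, and the products reach their target one after another. In this subsection the problem, the starting pair, $p$, $q$ and $\tau$ are fixed, and $\mu\to0$.

**Theorem 3.1** *Run the inner loop with target $\mu$ and default steps from a strictly feasible pair with $x^0s^0=\omega$. Put $t_k=\mu^\nu\sum_{l<k}\alpha_l$. Then, uniformly in $k$,*

$$x_i^ks_i^k=\max\{\omega_i^\nu-\nu t_k,\,0\}^{1/\nu}+o(1). \tag{7}$$

*Suppose further that $\omega_j>\omega':=\max_{i\ne j}\omega_i$, and that $\bar x$ is the unique feasible minimizer of $c^Tx-\lambda x_j$ for some $\lambda$ with*

$$0<\lambda\bar x_j<\big(\omega_j^\nu-(\omega')^\nu\big)^{1/\nu}. \tag{8}$$

*Then $\min_k\|x^k-\bar x\|\to0$.*

*Proof* By Lemma 2.3, $\sum_k\alpha_k^2\delta_k^2\le\Psi_0=O(\mu^{-a})$. By (6), $|w_i\xi_i\sigma_i|\le2\alpha^2\delta^2\le1/8$. Fix a small $\epsilon_0>0$. While $w_i\ge\epsilon_0/\mu$, (5) gives $w_i^+/w_i=1+o(1)$ and

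$$(w_i^+)^\nu-w_i^\nu=-(1+o(1))\nu\alpha+O(\mu^a\alpha^2\delta^2).$$

The last terms sum to $O(1)$. Summing and multiplying by $\mu^\nu$ proves (7) up to and including the first $k$ with $x_i^ks_i^k<\epsilon_0$. From then on, both $x_i^ks_i^k$ (by Lemma 2.2) and the main term in (7) are at most $\epsilon_0+o(1)$. As $\epsilon_0$ is arbitrary, (7) follows.

Put $\gamma=\lambda\bar x_j$. The final products are $O(\mu)$, so there is a first $k$ with $x_j^ks_j^k<\gamma$. At this iterate the $j$th product tends to $\gamma$, and the others tend to zero by (7) and (8). These iterates are bounded. Any limit point $(\hat x,\hat s)$ satisfies the optimality conditions for minimizing $c^Tx-\gamma\log x_j$ over the feasible set. The point $\bar x$ also minimizes this convex function, whose gradient at $\bar x$ is that of $c^Tx-\lambda x_j$. Strict convexity in $x_j$ gives $\hat x_j=\bar x_j$. Hence $c^T\hat x=c^T\bar x$, and $\hat x=\bar x$ by uniqueness. □

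The points $\bar x$ are vertices of a shadow-vertex path. Multiplying $\omega$ by a large constant makes the right side of (8) as large as we like, however close $\omega$ is to a multiple of $e$. For example, minimize $f$ over the polytope $Q$ of Lemma A.1, with the redundant slack $x_j=1+z_0$ added. There are $2d+2$ inequalities, and the iterates approach $2^d$ different vertices.

### 3.2 A Hard Problem

We now allow long steps and exactly centered starts. By scaling the objective we may take $\mu=1$. Let $R$ be large, and set

$$d=\lceil\log_4R\rceil,\quad N=2d+1,\quad \Gamma=N^2,\quad L=\lceil\Gamma^{7+1/\nu}\rceil,\quad \kappa=L^{-1/2},\quad \Lambda=T^2/L^2.$$

Let $Q=\{z:g_i(z)\ge0,\ i\in I\}$, with $|I|=N$, and the linear function $f$ be as in Lemma A.1. The problem is

$$\min\Big\{\Lambda f(z)+8R\sum_{j=1}^Lt_j:\ z\in Q,\quad t_1,\dots,t_L\ge0,\quad L+z_0+\sum_{j=1}^Lt_j\ge0\Big\}. \tag{9}$$

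Its $n=N+L+1$ slacks are $x_i=g_i(z)$, the $t_j$, and $x_*=L+z_0+\sum_jt_j$. They determine $(z,t_1,\dots,t_L)$, and in terms of them (9) has the form (P). The dual equations are

$$\sum_{i\in I}s_i\nabla g_i+s_*\nabla z_0=\Lambda\nabla f,\qquad s_{t_j}+s_*=8R. \tag{10}$$

Problem (9) is strictly feasible and has bounded level sets, so the IPC holds. We start at the pair with $w_*=(1+\eta)R$ and all other products equal to $R$. Relative to the old parameter $R$, this pair has $\Psi\le\eta/2<\tau$, so it is a legitimate start of an outer iteration.

The $t_j$ make the second-order error of the early steps favor $w_*$. A short run will therefore leave $w_*$ large when the other products have become small, and it must then trace the shadow of $Q$.

The starting pair and the directions are unique, so by symmetry all $t_j$ keep a common value $t$. We use the index $\circ$ for any one of them, and abbreviate $u=w_\circ$ and $\beta=\beta_\circ$. For the rest of this section we make an assumption that Sect. 4.2 will refute.

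**(A)** *The inner loop, with $\tau\le n^2$, stops after $K<T/(n^2\sqrt M)$ steps, each with overshoot at most $M$.*

At the last iterate all products are at most $16n^4$, by Lemma 2.3. Since $T$ is at least a fixed power of $R$, an iterate with a product of at least $L\Lambda=T^2/L$ is not the last one. In particular $K\ge1$, so

$$K\le T,\qquad M\le MK^2<T^2/n^4\le R. \tag{11}$$

By Lemma 2.2, $u\le R$ and $w_*\le2R$ throughout. Together with $x_*\ge L$ and (10), this gives

$$s_*\le\frac{w_*}L\le\frac{2R}L,\qquad 7R\le s_\circ\le8R,\qquad \frac u{8R}\le t\le\frac u{7R},\qquad L\le x_*\le2L. \tag{12}$$

### 3.3 Separation of One Product

Put $D=w_*-u$, $r=(w_i-u)_{i\in I}$ and $E=\|r\|$. Call an iterate *regular* if

$$u\ge L\Lambda,\qquad 0\le D\le\Gamma u,\qquad E\le L^{-1/3}D,$$

and at least one of $u\ge R/2$ and $D\ge L\Lambda$ holds. The next lemma shows that even a very long step amplifies $E$ hardly more than $D$.

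**Lemma 3.1** *A step from a regular iterate has $\beta<1$ and $\rho:=1-\alpha\phi'(u)\in[\nu/2,1]$. There is a number $S$ with $\beta^2u^2/(64R)\le S\le\Gamma\beta^2u$ such that*

$$u^+=(1-\beta)u-S/L, \tag{13}$$

$$D^+\ge\rho D+S-\kappa(S+\beta D), \tag{14}$$

$$E^+\le\rho E+\kappa(S+\beta D). \tag{15}$$

*Proof* Regularity gives $E\le u/2$ and $u\le w_*\le2\Gamma u$, and all products exceed $\bar w$. By Lemma 2.1,

$$\beta_i\le2\beta\quad(i\in I),\qquad \beta u/w_*\le\beta_*\le\beta.$$

Hence $\sum_iw_i\beta_i^2\le2Lu\beta^2$, and (6) gives $\|\xi\|,\|\sigma\|\le2\sqrt L\,\beta$.

Let $\mathcal V$ be the space of vectors $\xi'=(\nabla g_i^T\dot z/g_i(z))_{i\in I}$ with $\dot z\in\mathbb R^{d+1}$. It contains $\xi_I$. For $\dot z\neq0$ the point $z+\dot z/\|\xi'\|$ lies in $Q$, on which $z_0$ and $f$ take values in $[0,1]$. Therefore

$$|\dot z_0|\le\|\xi'\|,\qquad |f(\dot z)|\le\|\xi'\|. \tag{16}$$

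In particular, $\zeta:=z_0^+-z_0$ satisfies $|\zeta|\le\|\xi_I\|$.

*The coordinates $\circ$ and $*$.* By (10) and (12), $|\sigma_\circ|\le|\sigma_*|/L$, so $\xi_\circ=-\beta(1+O(\kappa))$. Put $\chi=Lt/x_*$, which lies in $[u/(16R),u/(7R)]$. Then

$$\xi_*=\chi\xi_\circ+\zeta/x_*=-\chi\beta+O(\kappa\beta).$$

Since $\beta_*\ge\beta\max\{u/(2R),1/(2\Gamma)\}$, we have $\chi\beta\le\frac27\beta_*$ and $\kappa\beta=o(\beta_*)$. Thus (5) gives $\beta_*/2\le-\sigma_*\le2\beta_*$. Define

$$S:=L(t^+-t)(s_*^+-s_*)=w_*\chi\xi_\circ\sigma_*.$$

The bounds on $S$ follow from $\beta u\le w_*\beta_*\le2\Gamma\beta u$. By (10), $u\xi_\circ\sigma_\circ=-S/L$. This proves (13), and $u^+>0$ forces $\beta<1$. Put $\gamma=\beta-\alpha\phi'(u)$. Lemma 2.1 now gives

$$\nu/2\le\rho\le1,\qquad 0\le\gamma\le\min\{\beta,\rho\}.$$

*The coordinates in $I$.* Put $h_i=w_i(\beta-\beta_i)$ for $i\in I$. We have $\alpha|\phi''|\le4\beta/u$ on $[u/2,3u/2]$, so Taylor's theorem yields

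$$h=\gamma r+O(\beta E^2/u). \tag{17}$$

For $\xi'\in\mathcal V$, equation (10) before and after the step gives

$$\sum_{i\in I}w_i\xi_i'=\Lambda f(\dot z)-s_*\dot z_0,\qquad \sum_{i\in I}w_i\sigma_i\xi_i'=-s_*\sigma_*\dot z_0.$$

Add $\beta$ times the first identity to the second, and note that $w_i(\sigma_i+\beta)=h_i-w_i\xi_i$. With $P$ the orthogonal projection onto $\mathcal V$, (16) implies

$$\|P(h-w_I\xi_I)\|\le B:=\beta\Lambda+s_*|\sigma_*+\beta|. \tag{18}$$

Taking the inner product with $\xi_I$ gives $\frac u2\|\xi_I\|^2\le(\|h\|+B)\|\xi_I\|$, that is,

$$u\|\xi_I\|=O(\beta E+B). \tag{19}$$

To bound $B$, write $\sigma_*+\beta=(\beta-\beta_*)-\chi\xi_\circ-\zeta/x_*$. The three terms satisfy

$$0\le w_*(\beta-\beta_*)\le\beta D,\qquad w_*\chi|\xi_\circ|=\frac S{|\sigma_*|}\le\frac{4\Gamma S}\beta,\qquad \frac{w_*|\zeta|}{x_*}=O\Big(\frac\Gamma L(\beta E+B)\Big).$$

Moreover, $\beta\Lambda\le\beta D/L$ if $D\ge L\Lambda$, while $\beta\Lambda\le\beta R/L^2=O(S/(\beta L^2))$ if $u\ge R/2$. Use $s_*\le w_*/L$ and $E\le D$, and move the small multiple of $B$ to the left. This gives

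$$B=O\Big(\frac\Gamma L\Big(\beta D+\frac S\beta\Big)\Big),\quad\text{hence}\quad B\le\beta u,\quad \beta B=O\Big(\frac\Gamma L(S+\beta D)\Big). \tag{20}$$

*Proof of (14).* We have $w_*\xi_*\sigma_*=S+\zeta s_*\sigma_*$. By (5), (13) and the concavity of $\phi$,

$$D^+\ge\rho D+S-|\zeta s_*\sigma_*|.$$

By (19), the last term is $O(\Gamma\beta(\beta E+B)/L)$. By (20), it is at most $\kappa(S+\beta D)$.

*Proof of (15).* Since $P\xi_I=\xi_I$, we have $w_I\xi_I=P(w_I\xi_I)+r\xi_I-P(r\xi_I)$. Also $\|r\xi_I\|\le E\|\xi_I\|$. So (17)–(19) give

$$w_I\xi_I=\gamma Pr+O(\beta E^2/u+B).$$

Next, $w_I\xi_I\sigma_I=-\beta w_I\xi_I+\xi_I(h-w_I\xi_I)$. The last vector is $O((\beta E+B)^2/u)$, which is $O(\beta E^2/u+\beta B)$. Substituting in (5) and subtracting (13), we obtain

$$r^+=\rho r-\beta\gamma Pr+O\big(\beta E^2/u+\beta B+\sqrt N\,S/L\big).$$

Since $0\le\beta\gamma\le\rho$, the main term has norm at most $\rho E$. By (20) and $E^2/u\le\Gamma L^{-2/3}D$, the remainder is $O(\Gamma L^{-2/3}(S+\beta D))$. Finally, $\Gamma L^{-2/3}=o(\kappa)$ because $L\ge\Gamma^7$. □

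**Lemma 3.2** *At some iterate, $w_*\ge8L\Lambda$ and all other products are at most $2w_*/\Gamma$.*

*Proof* Here subscripts $k$ and $l$ count iterations. Iterate 0 is regular. Suppose that iterates $0,\dots,k-1$ are regular. Then iterate $k$ exists, and (13) gives $\sum_{l<k}\beta_l\le1+\log R\le N$. By (14),

$$D_{l+1}\ge(\rho_l-\kappa\beta_l)D_l+S_l/2\ge\nu D_l/4\qquad(l<k). \tag{21}$$

Put $\kappa_l=\kappa\big(2+\frac8\nu\sum_{j<l}\beta_j\big)$, which is at most $L^{-1/3}$ for $l\le k$. If $E_l\le\kappa_lD_l$, then (15) and (21) give

$$E_{l+1}\le\kappa_lD_{l+1}+2\kappa\beta_lD_l\le\kappa_{l+1}D_{l+1}.$$

As $E_0=0$, we get $E_k\le L^{-1/3}D_k$. If $u_k\ge R/2$, then also $D_k\le4u_k$, so iterate $k$ is regular.

Suppose that $u_k<R/2$, and let $k_0\le k$ be the first index with this property. By (13), $u_l-u_{l+1}\le2\beta_lR$, so $\sum_{l<k_0}\beta_l\ge1/4$. Since $k_0\le K\le T$, the Cauchy–Schwarz inequality gives

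$$\sum_{l<k}S_l\ge\frac R{256}\sum_{l<k_0}\beta_l^2\ge\frac R{4096\,T}.$$

Thus a short run cannot avoid creating a gap $D$. To follow this gap, note that $\phi(u_{l+1})\le\phi(u_l-\alpha_l\phi(u_l))\le\rho_l\phi(u_l)$ by concavity. Using this for $l<k-1$, and $\rho_{k-1}\ge\nu/2$, we find

$$\prod_{l<k}(\rho_l-\kappa\beta_l)\ge\Big(1-\frac{2\kappa N}\nu\Big)\prod_{l<k}\rho_l\ge\frac\nu8\Big(\frac{u_{k-1}}R\Big)^a.$$

All factors lie in $(0,1]$. So by (21), $D_k$ is at least this product times $\eta R+\frac12\sum_{l<k}S_l$. With (4) we conclude that

$$D_k\ge c_1T^{2\nu}u_{k-1}^a, \tag{22}$$

where $c_1\in(0,1]$ depends only on $p$.

Put $U=(c_1/\Gamma)^{1/\nu}T^2$, so that $8L\Lambda\le U\le R/2$. Add to the induction hypothesis that $u_l\ge U$ for $l<k$. This holds initially and is preserved when $u_k\ge R/2$. When $u_k<R/2$, (22) gives $D_k\ge\Gamma U$. If moreover $D_k\le\Gamma u_k$, then $u_k\ge U$ and iterate $k$ is again regular.

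The last iterate is not regular. Hence at some $k$ we have $D_k>\Gamma u_k$ and $D_k\ge\Gamma U$. There $w_*\ge D_k\ge8L\Lambda$, and every other product is at most $u_k+E_k\le2D_k/\Gamma$. □

### 3.4 Decrease of the Remaining Products

**Lemma 3.3** *At some iterate, $w_*\ge4L\Lambda$ and all other products are at most $M':=\max\{M,\bar w\}$.*

*Proof* Begin at the iterate of Lemma 3.2, and let $W$ be the value of $w_*$ there. Consider the steps taken until all other products are at most $M'$ or the run ends, whichever comes first. We may assume that there is at least one such step. By Lemma 2.2, one fixed product $w_i$, $i\ne*$, exceeds $M'$ before each of them. Lemmas 2.1 and 2.2 give

$$(w_i^+)^\nu\le w_i^\nu(1-\nu\beta_i/2)\le w_i^\nu-\nu\alpha/4.$$

So the stepsizes sum to at most $(4/\nu)(2W/\Gamma)^\nu$. By (5) and (6),

$$w_*-w_*^+=\alpha\phi(w_*)+\sum_{i\in I}w_i\xi_i\sigma_i+Lu\xi_\circ\sigma_\circ. \tag{23}$$

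Since $w_*\le\max\{W,M\}=W$, the terms $\alpha\phi(w_*)$ sum to at most $O(\Gamma^{-\nu}W)$.

For $i\in I$, Lemma 2.2 gives $w_i\xi_i\sigma_i\le w_i-w_i^++2M$. For the last term of (23), note that $|\sigma_\circ|\le1/L$ by (10) and (12). If $u\ge1$ and $\xi_\circ\sigma_\circ>0$, then $|\xi_\circ|\le\beta$, so $Lu\xi_\circ\sigma_\circ\le u\beta\le2(u-u^+)$. Using Lemma 2.2 for the other cases, we always have $Lu\xi_\circ\sigma_\circ\le2(u-u^+)+2LM$.

These bounds telescope. By (11), the total decrease of $w_*$ is at most

$$O(\Gamma^{-\nu}W)+2(N+2)W/\Gamma+2nMK=o(W).$$

Thus $w_*\ge W/2\ge4L\Lambda$ after these steps. The run has therefore not ended, so all other products are at most $M'$. □

## 4 Complexity of the Inner Loop

### 4.1 Upper Bounds

The idea is to keep the products close together until they are of order $T^2$, and only then to take default steps.

**Theorem 4.1** *Let $p<1$, $q\ge1$ and $\tau\ge1$. From every $(R,\eta)$-start, explicit stepsizes with overshoot at most 2 finish the inner loop in $O(qnT^{1+p/q})$ iterations.*

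*Proof* Let $m=\min_iw_i$ and $H=\max_iw_i^\nu-m^\nu$. Initially $H\le\eta R^\nu\le T^{2\nu}$. While $m^\nu\ge C_1T^{2\nu}$, take

$$\alpha=\frac{(Rm)^{\nu/2}}{nT},\qquad\text{and put}\qquad \beta=\alpha m^{-\nu}=\frac{(R/m)^{\nu/2}}{nT}.$$

We show by induction that $H\le C_2T^{2\nu}$, with $C_2$ fixed below. The constant $C_1\ge16$ is chosen so large that these two bounds imply $\bar w\le m\le w_i\le2m$ for all $i$.

By (4), $n\beta\le1/4$. Also $0\le\beta_i\le\beta$, so (6) gives $\xi_i^2+\sigma_i^2\le2n\beta^2<1$. The step is therefore feasible, with $|\xi_i\sigma_i|\le n\beta^2\le\beta/4$ and $w_i^+\ge m/2\ge1$. At an index attaining $m$ we have $\beta_i\ge\beta/2$. Hence $m^+\le(1-\beta/4)m$, and

$$(m^+/R)^{\nu/2}\le(m/R)^{\nu/2}-\frac\nu{8nT}.$$

So there are at most $16nT/\nu$ such steps. By (5) and Taylor's theorem,

$$(w_i^+)^\nu=F(w_i)-\nu\alpha+O(n\beta^2m^\nu),\qquad F(w):=w^\nu+\nu\alpha w^{-a-\ell},$$

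with an absolute constant. For $w\ge m$ we have $\alpha(a+\ell)w^{-\ell-1}\le2\alpha/m\le1$, so $0\le F'(w)\le\nu w^{\nu-1}$. Thus $|F(w_i)-F(w_j)|\le H$. For an absolute constant $C_0$, it follows that

$$H^+\le H+C_0n\beta^2m^\nu=H+\frac{C_0R^\nu}{nT^2}\le H+\frac{C_0T^{2\nu}}{nT}.$$

The induction closes with $C_2=1+16C_0/\nu$.

After this stage $1\le w_i=O(T^2)$, so $\Psi=O(nT^{p+1})$. By Lemma 2.3, $O(qnT^{1+p/q})$ default steps finish the loop. □

For quadratic growth, the argument of [5] tolerates the barrier term.

**Theorem 4.2** *Let $p=1$, $q\ge1$ and $\tau\ge1$. From every $(R,\eta)$-start, explicit stepsizes with overshoot at most 2 finish the inner loop in $O(n\log^2R+qn)$ iterations.*

*Proof* Take $\alpha=1/(8n\log R)$ while $u_k:=(1-\alpha)^kR\ge4$. There are at most $\alpha^{-1}\log R$ such steps. We claim that $u_k/2\le w_i^k\le3u_k$. If this holds at iterate $k$, then $0\le\beta_i\le\alpha$. By (6), the step is feasible and $|w_i\xi_i\sigma_i|\le\frac32nu_k\alpha^2$. By (5),

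$$\frac{w_i^{k+1}}{u_{k+1}}=\frac{w_i^k}{u_k}+\frac{\alpha(w_i^k)^{-\ell}}{u_{k+1}}+\frac{w_i^k\xi_i\sigma_i}{u_{k+1}}.$$

The middle terms are positive and sum to at most $\sum_k(1/u_{k+1}-1/u_k)\le1/3$. The absolute values of the last terms sum to at most $2n\alpha\log R=1/4$. This proves the claim. Afterwards $1\le w_i\le12$, and $O(qn)$ default steps suffice. □

### 4.2 The Lower Bound

**Theorem 4.3** *Let $p<1$, $\eta\in[0,1]$, and let $R$ be large. Problem (9) has $n=O((\log R)^{14+4/(1-p)})$ and has an $(R,\eta)$-start with the following property. For all $q\ge1$, $1\le\tau\le n^2$ and $M\ge1$, every choice of stepsizes with overshoot at most $M$ needs at least $T/(n^2\sqrt M)$ inner iterations.*

*Proof* Take the start of Sect. 3.2 and assume (A). Follow the polygonal path of the iterates from the iterate of Lemma 3.3 onward. By Lemma 2.2, $\sum_{i\in I}w_i\le NM'$ at every point of this path. Put $\lambda=s_*/(2\Lambda)$. By (12), $\lambda\ge1$ at the beginning of the path, and $\lambda\le8n^4/(L\Lambda)\le1/2$ at its end.

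Consider a point of the path with $\lambda\le1$, and let $z^\lambda\in Q$ be as in Lemma A.1. By (10),

$$\begin{aligned}NM'&\ge\sum_{i\in I}s_i\big(g_i(z)-g_i(z^\lambda)\big)=\Lambda\big(f(z)-f(z^\lambda)-2\lambda(z_0-\lambda)\big)\\&\ge\Lambda\big(f(z)-z_0^2+(z_0-\lambda)^2-4^{-d}\big).\end{aligned}$$

Put $\varrho=\sqrt{2NM'/\Lambda}$. Since $\Lambda4^{-d}\le1$ and $f(z)\ge z_0^2$, we get

$$f(z)-z_0^2\le\varrho^2,\qquad |z_0-\lambda|\le\varrho. \tag{24}$$

Now take the part of one step on which $\lambda\le1$, with primal endpoints $z'$ and $z''$. At its midpoint $z$, linearity gives $f(z)\ge((z_0')^2+(z_0'')^2)/2$, that is, $f(z)-z_0^2\ge(z_0'-z_0'')^2/4$. By (24), $|z_0'-z_0''|\le2\varrho$, and $\lambda$ changes by at most $4\varrho$ on this part. So $\min\{\lambda,1\}$ changes by at most $4\varrho$ per step, and

$$K\ge\frac1{8\varrho}=\frac T{8L\sqrt{2NM'}}\ge\frac T{n^2\sqrt M}.$$

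This contradicts (A). □

For $\eta=0$, rescaling the variables and the objective turns this start into $x=s=e$ with old barrier parameter 1. The vectors $v$ are unchanged. Since $T^{p/q}=O(1)$ for $p=0$ or $q=\log R$, the three theorems combine as follows.

**Corollary 4.1** *Fix $p$, $\eta\in[0,1]$ and $M\ge2$, and let $1\le\tau\le n^2$. Let $q=\log R$ with $R\ge3$; if $p\in\{0,1\}$, any fixed $q$ is also allowed. Consider the least $\pi\ge0$ such that, on every problem and from every $(R,\eta)$-start, steps with overshoot at most $M$ can finish the inner loop in $\mathrm{poly}(n,\log R)\,R^\pi$ iterations. It is given by the following table.*

| | $\eta=0$ | $\eta>0$ |
|---|---|---|
| $0\le p<1$ | $\dfrac{1-p}{4-2p}$ | $\dfrac12$ |
| $p=1$ | $0$ | $0$ |

## 5 Conclusions

Within this class of kernel functions, and for stepsizes with bounded overshoot, the outer loop can be dropped without losing polynomiality exactly when the growth is quadratic. With linear growth and a single update $R=n/\epsilon$ from $x=s=e$, the optimal dependence on the accuracy is $\epsilon^{-1/4}$, up to factors polynomial in $n$ and $\log(1/\epsilon)$. The bound (2) gives $\epsilon^{-1/2}$.

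Two questions remain open. For $0<p<1$ and fixed $q$, our bounds differ by a factor $T^{p/q}$, apart from polynomial factors. Also, Theorem 4.3 does not cover unrestricted overshoot, so it does not settle the case of exact line search.

## Appendix: A Technical Lemma

The following is the sawtooth construction of [13, 14], with a proof for completeness.

**Lemma A.1** *Let $Q\subset\mathbb R^{d+1}$, $d\ge1$, be defined by the $2d+1$ inequalities*

$$z_k\le2z_{k-1},\qquad z_k\le2(1-z_{k-1})\qquad(1\le k\le d),\qquad z_d\ge0,$$

*and let $f(z)=z_0-\sum_{k=1}^d4^{-k}z_k$. Then $Q\subset[0,1]^{d+1}$, $Q$ has interior points, and $z_0^2\le f(z)\le1$ on $Q$. For each $\lambda\in[0,1]$ there is a point $z^\lambda\in Q$ with $z^\lambda_0=\lambda$ and $f(z^\lambda)\le\lambda^2+4^{-d}$. If $2^d\lambda$ is an integer, $z^\lambda$ is the unique minimizer of $f(z)-2\lambda z_0$ on $Q$.*

*Proof* The inclusion follows by downward induction from $z_d\ge0$, and it gives $f\le1$. The point $e/2$ is interior. Put $G(t)=t(1-t)$ and $\hat t=2\min\{t,1-t\}$. Then $4G(t)=\hat t+G(\hat t)$, and $t+G(t)$ is strictly increasing on $[0,1]$. Hence $4G(z_{k-1})\ge z_k+G(z_k)$ on $Q$. Multiplying by $4^{-k}$ and summing gives

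$$f(z)\ge z_0^2+4^{-d}G(z_d),$$

with equality exactly when $z_k=\hat z_{k-1}$ for all $k$. Let $z^\lambda$ be this sequence, started at $\lambda$. If $2^d\lambda$ is an integer, then $z_d^\lambda\in\{0,1\}$. In that case $z^\lambda$ is the only point of $Q$ with equality throughout $f(z)-2\lambda z_0\ge(z_0-\lambda)^2-\lambda^2\ge-\lambda^2$. □
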